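\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\CC{\mathrm{C}}
\def\LL{\mathrm{L}}
\def\E{\mathrm{E}}
\def\id{\mathrm{id}}

\title{Optimal sampled-data control problems with final constraints: everywhere divergence and sharp growth exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider control-affine systems with an energy cost and a constraint on the final state. We compare the optimal permanent control with the optimal controls that are constant on each of $N$ equal subintervals of $[0,1]$. For linear-quadratic problems with free final state, Bourdin and Tr\'elat proved pointwise convergence, and they asked about nonlinear dynamics and final constraints. We first construct a polynomial, driftless and controllable system with fixed endpoints whose optimal permanent control is unique and analytic. The optimal sampled-data controls are uniformly bounded and converge to it in $\LL^2$, but, however they are selected, they diverge at every time $t\in(0,1)$. Then, allowing a drift and two free final coordinates, we show that for each $\gamma<1/2$ they can exceed $N^\gamma$ infinitely often at every $t\in(0,1)$ while still converging in $\LL^2$. The exponent $1/2$ is optimal.
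\end{abstract}

\section{Introduction}
Classical optimal control theory works with \textit{permanent controls}, whose value may change at every instant. A digital device produces \textit{sampled-data controls}, which are held constant between prescribed sampling times while the state keeps evolving continuously. Optimal sampled-data controls satisfy their own version of the Pontryagin maximum principle (see \cite{BT16}). One expects fast sampling to recover the optimal permanent control, and this expectation underlies both digital implementation and direct numerical methods.

For linear-quadratic problems with free final state, Bourdin and Tr\'elat \cite[Theorem~1]{BT17} proved that the optimal sampled-data controls do converge pointwise. In their conclusion they asked whether this extends to nonlinear dynamics and to constraints on the final state, and they pointed to abnormal extremals as a likely difficulty. They later showed that reachability survives sampling in the absence of abnormal lifts, and may be lost otherwise \cite{BT21}. The most general convergence theorem known to us is \cite[Theorem~1 and Remark~4]{BT24}. Besides compactness and convexity, it assumes that the optimal solution is unique and has a unique weak extremal lift, which is normal. It gives the uniform convergence of the states, of the costates and, for control-affine systems with an energy cost, of the controls.

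The abnormal case is thus left open. Some abnormal curves are isolated in the $C^1$ topology among admissible curves with the same endpoints, up to reparametrization \cite{BH}, so uniform convergence of the controls should not be expected. This says little about pointwise convergence, since the defect of convergence could concentrate near a single time. We address two questions.
\begin{enumerate}
\item Assume that the target is reachable with sampled-data controls and that the optimal costs converge. Must the optimal controls converge almost everywhere, or at least somewhere? Theorem~\ref{thm1} (Section~\ref{sec2}) gives a negative answer: they may diverge at \textit{every} $t\in(0,1)$. The partitions are uniform, the system is polynomial, driftless and controllable, the cost is the energy, and the optimal permanent control is unique and analytic. Nonlinearity is needed for this. For linear-quadratic problems with a unique optimal control, convergence holds under any closed final constraint (Proposition~\ref{propLQ}).
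\item How large can the optimal sampled-data controls become? On $N$ equal intervals, convergence in $\LL^2$ implies the bound $o(N^{1/2})$. Theorem~\ref{thm2} (Section~\ref{sec3}) shows that, for polynomial systems with drift and an affine target, the exponent $1/2$ cannot be lowered, even at a single time in $(0,1)$ of one's choice.
\end{enumerate}

To our knowledge, divergence on a set of positive measure had not been observed for optimal sampled-data controls converging in $\LL^2$. The example of Hager \cite{Hager} discussed in \cite{BT17} is of another nature, since there the state equation is replaced with a Runge--Kutta scheme. Here it is integrated exactly.

Several of our tools are classical. Constraints of the form $\int y^2\,dx=0$, which force a competitor to stop or move backward, come from the theory of abnormal minimizers (see \cite{BH,LS,Mont}, and \cite{CLN,CJ} for recent uses). We also use Dido's problem and a theorem of Chebyshev on Diophantine approximation. The new point is a mechanism through which optimality converts the arithmetic of $N$ into the position of the defect, with an accuracy of a bounded number of sampling periods. Section~\ref{sec4} contains the proofs.

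\section{Pointwise divergence of optimal sampled-data controls}\label{sec2}
Throughout the paper the time interval is $[0,1]$, and integrals without bounds are taken over it. We write $\int\varphi\,dx$ for $\int\varphi(t)\dot x(t)\,dt$. The Euclidean norm is $|\cdot|$, the $\LL^2$ norm is $\|\cdot\|$, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $\LL^1$ and $\LL^\infty$ norms. We set $\id(t):=t$.

For $N\geq1$, let $h:=1/N$ and $s_i:=ih$. We denote by $\E_N$ the space of controls $u:[0,1)\to\R^m$ that are constant on each sampling interval $[s_i,s_{i+1})$. A \textit{polygonal} function is a continuous function that is affine on each sampling interval.

\subsection{Preliminaries on final constraints}
A final constraint does no harm in the linear-quadratic case, whether or not abnormal extremals are present. The following elementary complement to \cite{BT17,BT24} is proved in Section~\ref{secLQ}.

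\begin{proposition}\label{propLQ}
Consider the system $\dot q=A(t)q+B(t)u+\omega(t)$, $q(0)=q_0$, and the cost
$$\tfrac12\langle S(q(1)-q_1),q(1)-q_1\rangle+\tfrac12\int\langle W(q-x),q-x\rangle+\langle R(u-v),u-v\rangle\,dt,$$
where $A,B,\omega,W,R,x,v$ are continuous, $S$ and $W(t)$ are symmetric positive-semidefinite, and $R(t)$ is symmetric positive-definite. Impose $q(1)\in\Sigma$, where $\Sigma\subset\R^n$ is any closed set, and assume that there is a unique optimal control $u^*\in\LL^2$. Then optimal sampled-data controls exist for every sufficiently fine partition, uniform or not, and they converge to $u^*$ uniformly on $[0,1)$ as the largest sampling period tends to zero.
\end{proposition}

From now on we consider the nonlinear problem
\begin{equation}\label{P}\tag{$\mathscr{P}_\E$}
\begin{array}{ll}
\text{minimize}&\CC(u):=\|u\|^2,\\[4pt]
\text{subject to}&u\in\E,\quad \dot q=F_0(q)+\sum_{i=1}^m u_iF_i(q),\\[4pt]
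&q(0)=q_0,\quad q(1)\in\Sigma,
\end{array}
\end{equation}
where $F_0,\dots,F_m$ are polynomial vector fields on $\R^n$ and $\Sigma$ is an affine subspace. The choice $\E=\LL^2$ gives permanent controls and the choice $\E=\E_N$ gives sampled-data controls. A control is \textit{admissible} if its trajectory ends in $\Sigma$.

The system is \textit{driftless} if $F_0=0$. A driftless system is \textit{bracket generating} if the iterated Lie brackets of $F_1,\dots,F_m$ span $\R^n$ at every point. It is then controllable, by the Chow--Rashevskii theorem (see \cite{ABB}).

\begin{remark}\label{remexist}
In our examples the state is obtained from the control by successive integrations. Hence $q(1)$ is defined for every $u\in\LL^2$ and depends continuously on $u$. Since $\E_N$ is finite-dimensional, $(\mathscr{P}_{\E_N})$ has a solution as soon as $\E_N$ contains an admissible control.
\end{remark}

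\subsection{Divergence result}
Section~\ref{secex} defines one problem of the form \eqref{P} for each integer $p\geq2$. Our first main result describes these problems.

\begin{theorem}\label{thm1}
For every $p\geq2$, the system of Section~\ref{secex} is polynomial, driftless and bracket generating, its target $\Sigma$ is a point, and the following statements hold.
\begin{enumerate}
\item There is a unique optimal permanent control $u^*$, and it is real analytic.
\item Problem $(\mathscr{P}_{\E_N})$ has solutions for all large $N$. For any choice of solutions $u_N^*$,
$$\CC(u_N^*)-\CC(u^*)\sim\frac{p+2}{N},\qquad\|u_N^*-u^*\|=O(N^{-1/2}),\qquad\|u_N^*\|_\infty=O(1).$$
\item For any choice of solutions, the sequence $(u_N^*(t))_N$ has no limit for almost every $t\in(0,1)$.
\end{enumerate}
Moreover, there exists $p_0$ such that, if $p\geq p_0$, then for any choice of solutions the sequence $(u_N^*(t))_N$ has no limit for \textbf{every} $t\in(0,1)$.
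\end{theorem}

\begin{remark}
The case $p=2$ has $m=7$ inputs and state dimension $n=30$. We have not computed $p_0$.
\end{remark}

\begin{remark}\label{remthreshold}
If $\sum_N\|u_N^*-u^*\|^2<\infty$, then $\sum_N|u_N^*(t)-u^*(t)|^2$ is finite almost everywhere, and $u_N^*\to u^*$ almost everywhere. Hence no example can have the rate $O(N^{-1/2-\varepsilon})$ in Statement~2 together with Statement~3. For the same reason, our examples converge almost everywhere along the subsequence $N=2^k$.
\end{remark}

\begin{remark}
Since the optimal controls are bounded, restricting the control values to a large closed ball does not change them for large $N$. The example then satisfies the compactness, convexity and uniqueness-of-solution assumptions of \cite{BT24}. It fails the assumptions on extremal lifts: $u^*$ is abnormal, because the constraints \eqref{c2} below have zero differential at $u^*$.
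\end{remark}

\subsection{Description of the example}\label{secex}
Set $\alpha:=1/\sqrt2$. For $\delta\in[-\frac12,\frac12]$, define the sawtooth function
$$f_\delta(t):=\begin{cases}(\delta+2\alpha)\,t/\alpha&\text{if }0\leq t\leq\alpha,\\(\delta+2\alpha-2)(1-t)/(1-\alpha)&\text{if }\alpha<t\leq1.\end{cases}$$
Since $0<\delta+2\alpha<2$, we have $|f_\delta|\leq2$. The barycenter of $f_\delta^8$ is
$$\mu(\delta):=\frac{\int tf_\delta^8\,dt}{\int f_\delta^8\,dt}=\frac{9\alpha}{10}+\frac1{10}\,\frac{(1-\alpha)(2-2\alpha-\delta)^8}{\alpha(2\alpha+\delta)^8+(1-\alpha)(2-2\alpha-\delta)^8},$$
which is strictly decreasing in $\delta$. We set
$$g(t):=\frac{t-\mu(\frac12)}{\mu(-\frac12)-\mu(\frac12)},\qquad\Theta:=g\circ\mu.$$
Then $\Theta$ is a smooth decreasing bijection from $[-\frac12,\frac12]$ onto $[0,1]$. Also $g<0$ on $[0,\frac12]$, because $9\alpha/10>\frac12$. None of these objects depends on $p$.

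Let $m:=p+5$. We introduce the variables
$$X=(\tau,\xi,x_1,x_2,y_1,y_2)\in\R\times\R^2\times\R\times\R\times\R\times\R^{p-1}=\R^m,$$
driven by the control
$$u=\big((p+1)\dot\tau,\ \dot\xi,\ \dot x_1,\ \dot x_2,\ \dot y_1,\ \dot y_2\big).$$
Let $\xi^*(t):=(\sin t,\cos t)$ and $X^*(t):=(t,\xi^*(t),t,t,0,0)$, and let $u^*$ be the corresponding control. We impose $X(0)=X^*(0)$, $X(1)=X^*(1)$ and
\begin{align}
&\int\xi_2\,d\xi_1=\int\cos^2t\,dt,\label{c1}\\
&\int\tau^i|y_\nu|^2\,dx_\nu=0,\qquad\nu=1,2,\quad i=0,\dots,2p+4,\label{c2}\\
&\int y_1\,d\tau=\int(|\xi|^2-1)^4\,d\tau,\qquad\int y_1(x_1-\alpha)\,d\tau=0,\label{c3}\\
&\int y_2y_2^\top\,d\tau=\Big(\int(x_1-\tau)^8\,d\tau\Big)\mathrm{Id}_{p-1},\label{c4}\\
&\int\tau|y_2|^2\,d\tau=(p-1)\int g(\tau)(x_1-\tau)^8\,d\tau.\label{c5}
\end{align}
In \eqref{c4} we keep only the entries on and above the diagonal. Each scalar constraint can be written as $\int_X\omega_l=b_l$, where $\omega_l$ is a polynomial one-form on $\R^m$ and $b_l\in\R$. For each $l$ we add a state $z_l$ with
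$$\dot z_l=\omega_l(X)(\dot X),\qquad z_l(0)=0,\qquad z_l(1)=b_l.$$
This defines a driftless problem \eqref{P} with state $q=(X,z)$ and fixed endpoints. The control $u^*$ is admissible.

\begin{remark}
One may think of $\tau$, $x_1$ and $x_2$ as three clocks. For a sampled-data control of nearly optimal cost, \eqref{c2} allows $y_\nu$ to be nonzero only while the clock $x_\nu$ pauses. A polygon cannot follow the circle, so \eqref{c3} makes $x_1$ pause at the irrational value $\alpha$. The lag $x_1-\tau$ is then a small sawtooth whose shape records $(N-2)\alpha$ modulo $1$. By \eqref{c4}, this lag makes $x_2$ pause during $p$ sampling periods, and by \eqref{c5} its shape decides where. As $N$ varies, the second pause sweeps the time interval.
\end{remark}

\section{Growth of optimal sampled-data controls}\label{sec3}
We begin with a general upper bound.

\begin{proposition}\label{propgrowth}
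If $u_N\in\E_N$ and $u_N\to u$ in $\LL^2$, then $\|u_N\|_\infty=o(N^{1/2})$.
\end{proposition}

\begin{proof}
We have $h|u_N(s_i)|^2\leq2\|u_N-u\|^2+2\int_{s_i}^{s_{i+1}}|u|^2\,dt$, and the right-hand side tends to zero uniformly in $i$.
\end{proof}

Our second main result shows that optimality does not improve this exponent.

\begin{theorem}\label{thm2}
For every $\gamma<1/2$ there is a problem \eqref{P}, with polynomial vector fields, a nonzero drift and a two-dimensional affine target, that has the following properties. The optimal permanent control $w^*$ is unique and real analytic. Problem $(\mathscr{P}_{\E_N})$ has solutions for all large $N$. For any choice of solutions $w_N^*$, one has $w_N^*\to w^*$ in $\LL^2$ and
$$\limsup_{N\to\infty}N^{-\gamma}|w_N^*(t)|=+\infty\qquad\text{for every }t\in(0,1).$$
\end{theorem}

The example extends that of Section~\ref{secex}, with $p\geq p_0$. Fix an integer $\kappa\geq1$ such that $\kappa/(2\kappa+2)>\gamma$. We add six scalar states $\sigma,\beta,v,\zeta_1,\zeta_2,\zeta_3$, all starting from $0$. The control becomes $w=(u,\dot\beta,\dot v)$, and
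\begin{equation}\label{ext}
\begin{aligned}
\dot\sigma&=1,&\dot\zeta_1&=\sigma\dot\beta-\beta,\\
\dot\zeta_2&=|y_2|^2(\beta^\kappa\dot v-\sigma^\kappa),\qquad&\dot\zeta_3&=\zeta_1^2+\zeta_2^2+(\tau-\sigma)^2.
\end{aligned}
\end{equation}
The new final conditions are $\sigma(1)=1$ and $\zeta_1(1)=\zeta_2(1)=\zeta_3(1)=0$. The values $\beta(1)$ and $v(1)$ are free.

\begin{remark}
Unlike the system of Theorem~\ref{thm1}, this one is not controllable, since $\sigma$ and $\zeta_3$ cannot decrease.
\end{remark}

\section{Proofs}\label{sec4}

\subsection{Proof of Proposition~\ref{propLQ}}\label{secLQ}
By the Duhamel formula, $q(1)=\bar q+\Lambda u$, where $\Lambda:\LL^2\to\R^n$ is bounded and its adjoint $\Lambda^*$ takes values in continuous functions. Up to an additive constant, the cost is
$$J(u)=\tfrac12\langle(R+T)u,u\rangle-\langle r,u\rangle,$$
where $r$ is continuous and $T$ is self-adjoint, nonnegative, and bounded from $\LL^2$ into the space of continuous functions.

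For a partition $\pi$, let $P_\pi$ be the operator of averaging over its intervals. Limits are taken as the largest sampling period tends to zero. On the range $V$ of $\Lambda$, the operator $\Lambda P_\pi\Lambda^*$ tends to the invertible operator $\Lambda\Lambda^*$. For fine partitions, the sampled-data control
$$P_\pi u^*+P_\pi\Lambda^*(\Lambda P_\pi\Lambda^*)^{-1}\Lambda(u^*-P_\pi u^*)$$
is therefore well defined. It has the same endpoint as $u^*$ and tends to $u^*$ in $\LL^2$. Since $J$ is coercive and $\Sigma$ is closed, optimal sampled-data controls $u_\pi$ exist, and $J(u_\pi)\to J(u^*)$.

The family $(u_\pi)$ is bounded in $\LL^2$. Its weak limit points are admissible, since $\Lambda$ has finite rank, and optimal, by lower semicontinuity. Thus $u_\pi\rightharpoonup u^*$. The quadratic part of $J$ is the square of an equivalent Hilbert norm, so the convergence is strong.

The control $u_\pi$ minimizes $J$ among sampled-data controls with the same endpoint. Hence there is $\lambda_\pi\in V$ such that
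$$P_\pi\big((R+T)u_\pi-r\big)=P_\pi\Lambda^*\lambda_\pi.$$
Applying $\Lambda$ shows that $\lambda_\pi$ has a limit $\lambda$, and then $Ru^*=r-Tu^*+\Lambda^*\lambda$. In particular $u^*$ is continuous. Finally,
$$u_\pi=(P_\pi R)^{-1}P_\pi\big(r-Tu_\pi+\Lambda^*\lambda_\pi\big),$$
and the last function in parentheses tends uniformly to $Ru^*$. Therefore $u_\pi\to u^*$ uniformly. \qed

\subsection{Preliminaries for Theorem~\ref{thm1}}
In the rest of the paper, $K$ denotes a positive constant that may change from line to line and that is \textit{independent of $p$}, of $N$, of $\delta$ and of the time under consideration. The symbols $O$ and $o$, and the threshold implicit in ``$N$ large'', may depend on $p$ and on that time.

\begin{lemma}\label{lembracket}
The system of Section~\ref{secex} is bracket generating.
\end{lemma}

\begin{proof}
Up to constant factors, the vector fields are $\partial_{X_i}+\sum_l\omega_{l,i}(X)\partial_{z_l}$. Their brackets of length at least two have only $z$-components, and these are the coefficients of the forms $d\omega_l$ and their partial derivatives of all orders. If a covector $(\lambda_l)$ annihilates these brackets at some point, then the polynomial form $\sum_l\lambda_l\,d\omega_l$ vanishes identically. It suffices to show that this forces $\lambda=0$.

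The $d\xi_1\wedge d\xi_2$ component shows that the coefficient of \eqref{c1} is zero. The $dy_\nu\wedge dx_\nu$ components show that the coefficients of \eqref{c2} are zero. What remains of $\sum_l\lambda_l\omega_l$ is a form $H\,d\tau$ with $dH\wedge d\tau=0$, so $H$ depends only on $\tau$. The terms of $H$ involving $y_1$ or $y_2$ are a linear combination of $y_1$, $y_1(x_1-\alpha)$, $y_{2,i}y_{2,i'}$ ($i\leq i'$) and $\tau|y_2|^2$, with the remaining $\lambda_l$ as coefficients. These polynomials are linearly independent, so $\lambda=0$.
\end{proof}

\begin{lemma}\label{lemcost}
Let $D(\xi):=\|\dot\xi\|^2-1$. If $\xi$ has the same endpoints as $\xi^*$ and satisfies \eqref{c1}, then
\begin{equation}\label{dido}
\tfrac12\|\dot\xi-\dot\xi^*\|^2\leq D(\xi)\leq\tfrac32\|\dot\xi-\dot\xi^*\|^2.
\end{equation}
Every admissible control $u$ satisfies
\begin{equation}\label{excess}
\CC(u)-\CC(u^*)=(p+1)^2\|\dot\tau-1\|^2+D(\xi)+\sum_{\nu=1}^2\big(\|\dot x_\nu-1\|^2+\|\dot y_\nu\|^2\big).
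\end{equation}
In particular, $\CC(u)-\CC(u^*)\geq\frac12\|u-u^*\|^2$.
\end{lemma}

\begin{proof}
Let $\eta:=\xi-\xi^*$, which vanishes at $0$ and $1$. After an integration by parts, \eqref{c1} reads $\int\langle\xi^*,\eta\rangle\,dt+\int\eta_2\,d\eta_1=0$. Since $\ddot\xi^*=-\xi^*$,
$$D(\xi)=\|\dot\eta\|^2+2\int\langle\xi^*,\eta\rangle\,dt=\|\dot\eta\|^2-2\int\eta_2\,d\eta_1.$$
The Poincar\'e inequality gives $2|\int\eta_2\,d\eta_1|\leq\frac2\pi\|\dot\eta_2\|\|\dot\eta_1\|\leq\frac1\pi\|\dot\eta\|^2$, and \eqref{dido} follows. Formula \eqref{excess} holds because $\dot\tau$, $\dot x_1$ and $\dot x_2$ have integral $1$.
\end{proof}

We say that an admissible control $u\in\E_N$ is \textit{of type $(k,j)$}, where $1\leq k\leq N-3$ and $0\leq j\leq N-p$, if:
\begin{itemize}
\item[-] $\dot\tau>0$;
\item[-] $x_1=\alpha$ on $[s_k,s_{k+2}]$, and $x_2$ is constant on $[s_j,s_{j+p}]$;
\item[-] $y_2(s_i)\neq0$ if and only if $j<i<j+p$.
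\end{itemize}

\begin{lemma}\label{lempause}
Every admissible $u\in\E_N$ such that $\CC(u)-\CC(u^*)<(p+3)h$ is of type $(k,j)$ for some $k$ and $j$.
\end{lemma}

\begin{proof}
A sampling interval on which $\dot\tau\leq0$ would contribute at least $(p+1)^2h\geq(p+3)h$ to \eqref{excess}. Hence $\dot\tau>0$. Let $\mathcal I_\nu$ be the set of indices $i$ such that $\dot x_\nu\leq0$ on $[s_i,s_{i+1})$. Each such interval contributes at least $h$ to $\|\dot x_\nu-1\|^2$, so
\begin{equation}\label{count}
\#\mathcal I_1+\#\mathcal I_2\leq p+2.
\end{equation}
The polynomial
$$Q_\nu(r):=\prod_{i\in\mathcal I_\nu}\big(r-\tau(s_i)\big)\big(r-\tau(s_{i+1})\big)$$
has degree at most $2p+4$. Thus $\int Q_\nu(\tau)|y_\nu|^2\dot x_\nu\,dt=0$ by \eqref{c2}. On $(s_i,s_{i+1})$, the function $Q_\nu(\tau)$ is negative if $i\in\mathcal I_\nu$ and positive otherwise. The integrand is therefore nonnegative, and $|y_\nu|^2\dot x_\nu=0$ almost everywhere. Consequently $x_\nu$ is constant on the two sampling intervals adjacent to any node $s_i$ at which $y_\nu\neq0$. Such a node is interior, since $y_\nu(0)=y_\nu(1)=0$.

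The polygon $\xi$ is not constant, so it does not lie in the unit circle. By \eqref{c3}, $\int y_1\,d\tau>0$. Hence $y_1$ is nonzero at some node, and $\#\mathcal I_1\geq2$. In particular $x_1\not\equiv\tau$, so \eqref{c4} shows that the $p-1$ components of $y_2$ are linearly independent. Thus $y_2$ is nonzero at $p-1$ nodes at least.

A set of $d\geq1$ interior nodes is adjacent to at least $d+1$ sampling intervals, with equality only if the nodes are consecutive. By \eqref{count}, $y_1$ is nonzero at exactly one node $s_{k+1}$, and $y_2$ is nonzero at exactly $p-1$ consecutive nodes. The second equality in \eqref{c3} shows that the value of $x_1$ on $[s_k,s_{k+2}]$ is $\alpha$. Since $x_1(0)=0$ and $x_1(1)=1$, we have $1\leq k\leq N-3$.
\end{proof}

Set $M:=N-2$. Let $\bar x_k$ be the function that takes the values $0,\alpha,\alpha,1$ at the points $0,s_k,s_{k+2},1$ and is affine between them. Let $\chi_j$ be equal to $0$ on $[s_j,s_{j+p})$ and to $1/(1-ph)$ elsewhere.

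\begin{lemma}\label{lemformula}
If $u$ is of type $(k,j)$, then
\begin{equation}\label{formula}
\CC(u)-\CC(u^*)=\frac2{N-2}+\frac p{N-p}+G_N(k)+D(\xi)+\rho(u),
\end{equation}
where
\begin{align*}
G_N(k)&:=N\Big(\frac{\alpha^2}k+\frac{(1-\alpha)^2}{M-k}-\frac1M\Big)=\frac{N(M\alpha-k)^2}{Mk(M-k)},\\
\rho(u)&:=(p+1)^2\|\dot\tau-1\|^2+\|\dot x_1-\dot{\bar x}_k\|^2+\|\dot x_2-\chi_j\|^2+\|\dot y_1\|^2+\|\dot y_2\|^2.
\end{align*}
\end{lemma}

\begin{proof}
In $\LL^2$, the function $\dot x_1-\dot{\bar x}_k$ is orthogonal to $\dot{\bar x}_k$, and $\dot x_2-\chi_j$ is orthogonal to $\chi_j$. Moreover $\|\dot{\bar x}_k\|^2=N/M+G_N(k)$ and $\|\chi_j\|^2=N/(N-p)$. It remains to substitute $\|\dot x_\nu-1\|^2=\|\dot x_\nu\|^2-1$ in \eqref{excess}.
\end{proof}

Let $k_N$ be the integer nearest to $M\alpha$, and set
$$\delta_N:=M\alpha-k_N\in(-\tfrac12,\tfrac12),\qquad\ell_N:=N(\bar x_{k_N}-\id).$$
At the points $0,s_{k_N},s_{k_N+2},1$, the function $\ell_N$ takes the values $0$, $\delta_N+2\alpha$, $\delta_N+2\alpha-2$, $0$. It is affine between them, and $s_{k_N}<\alpha<s_{k_N+2}$. Hence
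\begin{equation}\label{lag}
\|\ell_N\|_\infty\leq2,\qquad\|\ell_N-f_{\delta_N}\|_1\leq Kh.
\end{equation}
For a bounded nonzero function $f$ and an absolutely continuous $\tau$ with $\dot\tau>0$, $\tau(0)=0$ and $\tau(1)=1$, we define
$$\theta(f,\tau):=\frac{\int g(\tau)f^8\,d\tau}{\int f^8\,d\tau}.$$
This quantity is unchanged when $f$ is multiplied by a nonzero constant. Since $g$ is affine, $\theta(f_\delta,\id)=\Theta(\delta)$.

\begin{lemma}\label{lemtheta}
There is an absolute constant $\varepsilon_0>0$ with the following property. If $|\delta|\leq\frac12$, $\|f\|_\infty\leq3$ and $\varepsilon:=\|f-f_\delta\|_1+\|\dot\tau-1\|_1\leq\varepsilon_0$, then $|\theta(f,\tau)-\Theta(\delta)|\leq K\varepsilon$.
\end{lemma}

\begin{proof}
We have $|f^8-f_\delta^8|\leq K|f-f_\delta|$ and $\|\tau-\id\|_\infty\leq\varepsilon$. Hence the numerator and the denominator of $\theta(f,\tau)$ differ by at most $K\varepsilon$ from those of $\theta(f_\delta,\id)$. The denominator $\int f_\delta^8\,dt$ has a positive lower bound independent of $\delta$.
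\end{proof}

Finally, let $c_j:=(j+p/2)h$ be the midpoint of $[s_j,s_{j+p}]$, and let $V_j$ be the space of real polygonal functions vanishing outside $(s_j,s_{j+p})$. It has dimension $p-1$. If $\psi=(\psi_1,\dots,\psi_{p-1})$ is an $\LL^2$-orthonormal basis of $V_j$, then the function $|\psi|^2$ does not depend on the basis. The reflection about $c_j$ maps orthonormal bases of $V_j$ to orthonormal bases, so $|\psi|^2$ is symmetric about $c_j$. Therefore
\begin{equation}\label{sym}
\int|\psi|^2\,dt=p-1,\qquad\int(t-c_j)|\psi|^2\,dt=0.
\end{equation}

\subsection{A comparison control}
We now construct an admissible sampled-data control for which $D(\xi)$ is minimal and $\rho$ is $O(h^4)$. Choose $j_N\in\{0,\dots,N-p\}$ so as to minimize
$$d_N:=|c_{j_N}-\Theta(\delta_N)|.$$
We always have $d_N\leq ph/2$. If $\Theta(\delta_N)\in[ph/2,1-ph/2]$, then $d_N\leq h/2$.

\begin{lemma}\label{lemcomp}
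For $N$ large, there is an admissible control $\bar u_N\in\E_N$ of type $(k_N,j_N)$ such that:
\begin{itemize}
\item[-] $\tau=\id$;
\item[-] its component $\xi$ minimizes $D$ among polygonal curves that have the prescribed endpoints and satisfy \eqref{c1};
\item[-] $\rho(\bar u_N)\leq Kh^2(h+d_N)^2$.
\end{itemize}
Moreover, $\CC(\bar u_N)-\CC(u^*)=(p+2)h+O(h^2)$.
\end{lemma}

\begin{proof}
We take $\tau=\id$ and $\dot x_2=\chi_{j_N}$, and we define the other components in turn.

\textit{\textbf{1.} The component $\xi$.} The polygonal interpolant of $\xi^*$ is $O(h)$-close to $\xi^*$ in $H^1$, so it satisfies \eqref{c1} up to an error $O(h)$. The constraint is affine in $\xi_2$, and $\int t(1-t)\cos t\,dt>0$. We can therefore remove the error by adding to $\xi_2$ the interpolant of $t(1-t)$ multiplied by a coefficient $O(h)$. By \eqref{dido}, the minimum of $D$ in the statement is attained and is $O(h^2)$. Let $\xi$ be a minimizer. Using \eqref{dido} again, $\|\xi-\xi^*\|_\infty=O(h)$, so
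$$e:=\int(|\xi|^2-1)^4\,dt=O(h^4).$$

\textit{\textbf{2.} The component $x_1$.} Let $\varphi(t):=\max\{0,t(1-2t)\}$ and let $\varphi_N$ be its polygonal interpolant. Then $|\dot\varphi_N|\leq1$, and $\varphi_N$ vanishes at $0$ and on $[s_{k_N},1]$ for $N$ large. Set $\Psi_N(r):=\theta(\ell_N+r\varphi_N,\id)$. We have
$$\Psi_N'(r)=\frac{8\int(g-\Psi_N(r))(\ell_N+r\varphi_N)^7\varphi_N\,dt}{\int(\ell_N+r\varphi_N)^8\,dt}.$$
By \eqref{lag} and Lemma~\ref{lemtheta}, for small $h$ and $r$ this differs by at most $K(h+|r|)$ from the value at $\delta=\delta_N$ of
$$\frac{8\int(g-\Theta(\delta))f_\delta^7\varphi\,dt}{\int f_\delta^8\,dt}.$$
This expression is continuous on $[-\frac12,\frac12]$. It is negative there, because $g<0\leq\Theta(\delta)$ and $f_\delta>0$ on $(0,\frac12)$. Hence there are absolute constants $c,r_0>0$ such that $\Psi_N'\leq-c$ on $[-r_0,r_0]$ for $N$ large.

By \eqref{lag} and Lemma~\ref{lemtheta}, $|\Psi_N(0)-c_{j_N}|\leq Kh+d_N$. For $N$ large, there is thus an $r$ such that
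$$\Psi_N(r)=c_{j_N},\qquad|r|\leq K(h+d_N).$$
We set $x_1:=\bar x_{k_N}+hr\varphi_N$. Then $\theta(x_1-\id,\id)=c_{j_N}$ and
$$a:=\int(x_1-t)^8\,dt\in(0,Kh^8].$$

\textit{\textbf{3.} The components $y_1$ and $y_2$.} Let $y_1$ be the polygonal function equal to $e/h$ at $s_{k_N+1}$ and to $0$ at all other nodes. Let $y_2:=\sqrt a\,\psi$, where $\psi$ is an orthonormal basis of $V_{j_N}$. Each $x_\nu$ is constant on the support of $y_\nu$, with value $\alpha$ for $\nu=1$. Thus \eqref{c2}, \eqref{c3} and \eqref{c4} hold. By \eqref{sym} and Step~2, both sides of \eqref{c5} equal $(p-1)ac_{j_N}$. The control is admissible and of type $(k_N,j_N)$.

\textit{\textbf{4.} The cost.} We have $\|\dot y_1\|^2=2e^2/h^3=O(h^5)$. Every polygonal function $y$ satisfies $\|\dot y\|^2\leq12h^{-2}\|y\|^2$, so $\|\dot y_2\|^2\leq12(p-1)a/h^2=O(h^6)$. Hence
$$\rho(\bar u_N)\leq h^2r^2+O(h^5)\leq Kh^2(h+d_N)^2$$
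for $N$ large. The last assertion follows from \eqref{formula}, since $G_N(k_N)=O(h^2)$.
\end{proof}

We call \textit{competitive} any admissible $u\in\E_N$ such that $\CC(u)\leq\CC(\bar u_N)$. By Lemmas~\ref{lempause} and~\ref{lemcomp}, for $N$ large every competitive control is of some type $(k,j)$.

\subsection{Position of the second pause}
We use the following theorem of Chebyshev (see \cite[Theorem~440]{HW}): \textit{if $\alpha$ is irrational and $\delta$ is real, then there are arbitrarily large integers $M$ for which $|M\alpha-k-\delta|<3/M$ for some integer $k$.}

\begin{proposition}\label{proploc}
There is a constant $K_0$, independent of $p$, with the following property. For every $t_0\in(0,1)$ there is an infinite set of positive integers $\mathcal N(t_0)$ such that, for all large $N\in\mathcal N(t_0)$, every competitive control, of type $(k,j)$ say, satisfies
$$|c_j-t_0|\leq K_0h,\qquad\|\dot x_2-\chi_j\|_\infty\leq K_0h^{3/2}.$$
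\end{proposition}

\begin{proof}
Let $\delta:=\Theta^{-1}(t_0)\in(-\frac12,\frac12)$. By Chebyshev's theorem, the set
$$\mathcal N(t_0):=\{N:|\delta_N-\delta|\leq4/N\}$$
is infinite. Let $N\in\mathcal N(t_0)$ be large. Then $|\Theta(\delta_N)-t_0|\leq Kh$, and so $d_N\leq h/2$. Let $u$ be competitive and of type $(k,j)$. We apply \eqref{formula} to $u$ and to $\bar u_N$. Since the term $D(\xi)$ is minimal for $\bar u_N$, we obtain
\begin{equation}\label{key}
G_N(k)-G_N(k_N)+\rho(u)\leq\rho(\bar u_N)\leq Kh^4.
\end{equation}

\textit{\textbf{1.} The first pause.} As $N\to\infty$ in $\mathcal N(t_0)$,
$$N^2\big(G_N(k_N\pm1)-G_N(k_N)\big)\longrightarrow\frac{1\mp2\delta}{\alpha(1-\alpha)}>0.$$
The function $G_N$ is convex on $(0,M)$. Hence, for all $k\neq k_N$, the difference $G_N(k)-G_N(k_N)$ is at least $h^2$ times a positive constant depending on $t_0$. For $N$ large, \eqref{key} gives $k=k_N$ and $\rho(u)\leq Kh^4$. It follows that
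\begin{equation}\label{close}
\begin{aligned}
\|\dot\tau-1\|_1+\|\tau-\id\|_\infty+\|x_1-\bar x_{k_N}\|_\infty&\leq Kh^2,\\
\|\dot\tau-1\|_\infty+\|\dot x_2-\chi_j\|_\infty&\leq Kh^{3/2}.
\end{aligned}
\end{equation}
The second line uses that the functions involved are constant on the sampling intervals.

\textit{\textbf{2.} The lag.} Let $f:=N(x_1-\tau)$. By \eqref{close}, $\|f-\ell_N\|_\infty\leq Kh$. Then \eqref{lag} and Lemma~\ref{lemtheta} give $|\theta(f,\tau)-\Theta(\delta_N)|\leq Kh$. Therefore
\begin{equation}\label{near}
|\theta(f,\tau)-t_0|\leq Kh.
\end{equation}

\textit{\textbf{3.} The second pause.} Let $a:=\int(x_1-\tau)^8\,d\tau>0$. By \eqref{c4} and \eqref{c5},
$$\theta(f,\tau)-c_j=\frac1{(p-1)a}\int(\tau-c_j)|y_2|^2\dot\tau\,dt.$$
Since $\dot\tau\to1$ uniformly, \eqref{c4} shows that the matrix $\Gamma:=a^{-1}\int y_2y_2^\top\,dt$ tends to the identity. The components of $\psi:=(a\Gamma)^{-1/2}y_2$ form an orthonormal basis of $V_j$, and $|y_2|^2\dot\tau=(1+o(1))\,a|\psi|^2$ uniformly. On the support of $\psi$ we have $|t-c_j|\leq ph/2$ and $\tau(t)=t+O(h^2)$. Using \eqref{sym}, we get
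$$\theta(f,\tau)-c_j=\frac1{p-1}\int(t-c_j)|\psi|^2\,dt+o(h)=o(h).$$
These estimates are uniform over competitive controls. Thus $|\theta(f,\tau)-c_j|\leq h$ for $N$ large. Together with \eqref{near} and \eqref{close}, this proves the proposition. The integer $p$ has affected only how large $N$ must be.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
The system is bracket generating by Lemma~\ref{lembracket}, and Statement~1 follows from Lemma~\ref{lemcost}.

By Lemma~\ref{lemcomp} and Remark~\ref{remexist}, solutions $u_N^*$ exist for $N$ large, and they are competitive. Lemmas~\ref{lemformula} and~\ref{lemcomp} give
$$(p+2)h\leq\CC(u_N^*)-\CC(u^*)\leq(p+2)h+O(h^2).$$
Then $\|u_N^*-u^*\|^2=O(h)$ by Lemma~\ref{lemcost}. Since $h|u_N^*(s_i)|^2\leq2\|u_N^*-u^*\|^2+2h\|u^*\|_\infty^2$, the controls are uniformly bounded. This proves Statement~2.

Fix a choice of solutions. If $u_N^*$ is of type $(k,j)$, let $J_N:=(s_j,s_{j+p})$, and let $U_N$ be the component $\dot x_2$ of $u_N^*$. Thus $U_N=0$ on $J_N$.

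Let $t\in(0,1)$, and pick $t'\in(0,1)$ different from $t$. By Proposition~\ref{proploc}, the intervals $J_N$ shrink to $t'$ along $\mathcal N(t')$, and $U_N(t)\to1$ along this set. If $t$ also belongs to infinitely many intervals $J_N$, then $(U_N(t))_N$ has the two cluster values $0$ and $1$, and $(u_N^*(t))_N$ has no limit. It remains to find the times $t$ with this property.

Let $p_0\geq2$ be an integer larger than $2K_0$, and assume that $p\geq p_0$. For every $t\in(0,1)$ and all large $N\in\mathcal N(t)$, we have $|c_j-t|\leq K_0h<ph/2$, that is, $t\in J_N$. This proves the divergence at every $t\in(0,1)$.

For arbitrary $p\geq2$, we use a density argument in the manner of Cassels \cite{Cassels}. Fix a large $N_1$, and let $Z$ be the set of points of $(0,1)$ that belong to no $J_N$ with $N\geq N_1$. For every $t\in(0,1)$ and infinitely many $N$, the interval of center $t$ and radius $(K_0+p)h$ contains $J_N$, which has length $ph$ and is disjoint from $Z$. Hence $Z$ has no density point in $(0,1)$, and it is negligible by the Lebesgue density theorem. Taking the union over $N_1$ proves Statement~3. \qed

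\subsection{Proof of Theorem~\ref{thm2}}
By \eqref{ext}, the condition $\zeta_3(1)=0$ means that $\zeta_1\equiv\zeta_2\equiv0$ and $\tau=\id$. The identity $\zeta_1\equiv0$ means that $\beta(t)/t$ is constant. Hence $w=(u,\dot\beta,\dot v)$ is admissible if and only if $u$ is admissible for the problem of Section~\ref{secex} and, for some $b\in\R$,
\begin{equation}\label{adm}
\tau=\id,\qquad\beta(t)=bt,\qquad|y_2|^2(b^\kappa\dot v-1)=0\quad\text{a.e.}
\end{equation}
Its cost is $\CC(u)+b^2+\|\dot v\|^2$. The control $w^*:=(u^*,0,0)$ is admissible, so it is the unique optimal permanent control.

Let $w$ be any admissible sampled-data control. Since $\xi$ is a nonconstant polygon and $\tau=\id$, \eqref{c3} gives $y_1\not\equiv0$. Then \eqref{c2}, with $\nu=1$ and $i=0$, gives $x_1\not\equiv\id$. By \eqref{c4}, $y_2$ is nonzero at $p-1$ interior nodes at least. There are thus at least $p$ sampling intervals on which $y_2$ is not identically zero. By \eqref{adm}, $b\neq0$ and $\dot v=b^{-\kappa}$ on these intervals. Therefore
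$$b^2+\|\dot v\|^2\geq b^2+ph\,b^{-2\kappa}\geq\varepsilon_N:=\Big(1+\frac1\kappa\Big)(\kappa ph)^{1/(\kappa+1)},$$
and the second inequality is an equality exactly when $|b|=(\kappa ph)^{1/(2\kappa+2)}$.

Conversely, suppose that $u$ is of type $(k,j)$ with $\tau=\id$. We take this value of $b$, and we set $\dot v=b^{-\kappa}$ on $[s_j,s_{j+p})$ and $\dot v=0$ elsewhere. This extends $u$ to an admissible control of cost $\CC(u)+\varepsilon_N$. In particular $\bar u_N$ can be extended, so solutions exist for $N$ large by Remark~\ref{remexist}.

Let $w_N^*=(u,\dot\beta,\dot v)$ be a solution. Then
$$\CC(u)+\varepsilon_N\leq\CC(w_N^*)\leq\CC(\bar u_N)+\varepsilon_N,$$
so $u$ is competitive, and hence of some type $(k,j)$. Comparing $w_N^*$ with the above extension of $u$ shows that $b^2+\|\dot v\|^2=\varepsilon_N$. By Lemmas~\ref{lemcost} and~\ref{lemcomp}, $\|w_N^*-w^*\|^2\leq O(h)+\varepsilon_N\to0$. Moreover,
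$$|w_N^*|\geq|\dot v|=\Big(\frac N{\kappa p}\Big)^{\kappa/(2\kappa+2)}\qquad\text{on }(s_j,s_{j+p}).$$
Let $t\in(0,1)$. Since $p\geq p_0$, Proposition~\ref{proploc} shows that $t\in(s_j,s_{j+p})$ for all large $N\in\mathcal N(t)$. As $\kappa/(2\kappa+2)>\gamma$, the theorem follows. \qed

\section{Conclusion}
The pointwise convergence theorem of \cite{BT17} extends to linear-quadratic problems with an arbitrary closed final constraint, provided that the optimal control is unique. For nonlinear dynamics it can fail at every interior time, even with uniform partitions, a polynomial controllable system, and a unique and analytic optimal permanent control. With a drift and an affine target, the optimal sampled-data controls can moreover exceed any given power $N^\gamma$, $\gamma<1/2$, infinitely often at every interior time.

Our examples use many inputs, and we do not know whether two would suffice. We also do not know whether the unbounded divergence of Theorem~\ref{thm2} can occur without drift. Finally, Remark~\ref{remthreshold} leaves open whether a driftless polynomial problem with a unique optimal control can diverge on a set of positive measure along dyadic partitions.

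\end{document}
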